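# A SHORT PROOF OF THE CONVERGENCE OF THE MODULUS-BASED AOR METHOD FOR $H_+$-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadjidimos, Lapidakis, and Tzoumas found a region of convergence for the modulus-based accelerated overrelaxation (MAOR) method for the *linear complementarity problem* (LCP). They assume that the matrix is an $H_+$-matrix with diagonal $D$ and that the diagonal matrix parameter satisfies $\Omega\ge D/\alpha$. We derive their theorem from one identity and the triangle inequality, which show that the iteration is a contraction in a weighted maximum norm. No theory of M-matrices or regular splittings is needed, and the unique solvability of the LCP is obtained rather than quoted. Under the same assumptions, their bound $\beta<\frac12(\gamma_\alpha+1)\alpha$ is relaxed to $\beta<\gamma_\alpha\alpha$, and an example with $\alpha=1$ shows that equality cannot be allowed in general. We also give a short proof that the Gauss–Seidel parameters minimize the spectral radius of the error majorizer they use.

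**Key words.** LCP, $H_+$-matrices, modulus-based matrix splitting iteration methods, MAOR method, weighted maximum norm

**AMS subject classifications.** 65F10, 90C33

## 1. Introduction and preliminaries.

Inequalities and moduli of vectors and matrices are understood entrywise throughout. The problem we consider is the following.

*Linear complementarity problem (LCP):* Given $A\in\mathbb R^{n,n}$ and $q\in\mathbb R^n$, find $x\in\mathbb R^n$ such that

$$r:=Ax+q\ge0,\qquad x\ge0,\qquad r^Tx=0. \tag{1.1}$$

We write $A=D-L-U=D-B$, where $D=\operatorname{diag}(A)$ has a positive diagonal and $L$, $U$ are strictly lower and strictly upper triangular. With $\rho(\cdot)$ the spectral radius, let

$$J(t):=D^{-1}(t|L|+|U|),\qquad \mu(t):=\rho(J(t)),\qquad \rho:=\mu(1). \tag{1.2}$$

The matrix $A$ is an *$H_+$-matrix* iff $\rho<1$. We put $e=[1,\dots,1]^T$ and $z_+=\frac12(|z|+z)$, and for $v>0$ we set $\|z\|_v=\max_i|z_i|/v_i$.

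Besides the Neumann series and Banach's contraction principle, we use two elementary properties of the spectral radius: it is continuous, and $O\le X\le Y$ implies $\rho(X)\le\rho(Y)$.

The modulus approach to (1.1), including the use of the contraction principle, goes back to van Bokhoven [2]. Its matrix splitting form is due to Bai [1], whose theorem on the MAOR method assumes $\rho<\frac12$. Hadjidimos, Lapidakis, and Tzoumas [6] covered all $H_+$-matrices by taking $\Omega\ge D/\alpha$. Their Theorem 3.2 is the subject of this note. The parameter regions were subsequently enlarged by Cvetković and Kostić [4] and, for $\Omega\ge D$, by Cvetković, Hadjidimos, and Kostić [3]. Weaker hypotheses on the splitting were treated by Zhang and Ren [12] and Li [9]. New proofs for the multisplitting methods were given by Zhang, Zhang, and Ren [13] and were applied to error control in [5].

The proofs known to us follow a common plan. One quotes the existence of a solution, majorizes an inverse by that of a comparison matrix, and obtains a nonnegative matrix that bounds the error. Its spectral radius is then shown to be less than one, either by the theory of M-splittings, as in [1], [6], or by a diagonal scaling followed by Hu's estimate [7]. The last step separates into cases according to the sizes of the parameters. Both variants can be seen in [8, section 4].

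Here we rewrite the iteration so that the excess of $\Omega$ over $D/\alpha$ appears with the same nonnegative coefficient on both sides. The classical maximum-norm argument for the Gauss–Seidel method on a diagonally dominant matrix then applies directly, to all parameter values at once. That argument is not ours, and it also underlies [7]. Nor is the use of $z_+$ new; see [10], and see Mezzadri [11] for the relation between modulus-based and projected iterations. Our contribution is the resulting proof.

In section 2, we prove the convergence theorem and compare the parameter choices. In section 3, we give an example on the boundary of the region. Section 4 contains some remarks.

## 2. Modulus-based AOR iteration method.

### 2.1. Introduction.

Let $\Omega$ be a diagonal matrix with positive diagonal, let $\alpha>0$, $\beta\ge0$, and put

$$\theta:=\frac\beta\alpha,\qquad M:=\frac1\alpha D-\theta L,\qquad N:=M-A.$$

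The MAOR method is $z^{(m+1)}=T(z^{(m)})$, $x^{(m)}=z^{(m)}_+$, where $z'=T(z)$ is the solution of the nonsingular triangular system

$$(\Omega+M)z'=Nz+(\Omega-A)|z|-2q. \tag{2.1}$$

The right-hand side equals $Mz+\Omega|z|-2Az_+-2q$. Hence $T(z)=z$ iff $Az_++q=\Omega(-z)_+$. It follows, as in [1], that a fixed point $z$ gives the solution $x=z_+$ of (1.1). Conversely, a solution $x$ is the positive part of the fixed point $x-\Omega^{-1}r$.

The result to be proved reads as follows.

THEOREM 2.1 (Theorem 3.2 of [6]). *Let $A$ be an $H_+$-matrix with $\rho(|B|)>0$, let $0<\alpha<\frac2{1+\rho}$, and let $\Omega\ge\frac1\alpha D$. Define $\gamma_\alpha>1$ by*

$$\mu(\gamma_\alpha)=c_\alpha:=\frac{1-|1-\alpha|}{\alpha}.$$

*If $0\le\beta<\frac12(\gamma_\alpha+1)\alpha$, then the MAOR method converges to the unique solution of* (1.1) *for every initial vector.*

*Note.* The two intervals for $\beta$ in [6] have been joined. The hypothesis is printed there as $\rho(B)>0$, which implies $\rho(|B|)>0$.

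### 2.2. Convergence of the MAOR method.

In the above form of the right-hand side of (2.1), substitute $z=2z_+-|z|$ in the diagonal part of $Mz$. This gives

$$\Big(\Omega+\frac1\alpha D\Big)z'=\Big(\Omega-\frac1\alpha D\Big)|z|+2\Big(\frac1\alpha D-A\Big)z_++\theta L(z'-z)-2q.$$

Multiplying by $\frac\alpha2D^{-1}$, we obtain the identity

$$(I+S)z'=S|z|+(1-\alpha)z_++\alpha D^{-1}(Lw+Uz_+-q), \tag{2.2}$$

where

$$S=\operatorname{diag}(s_i):=\tfrac12(\alpha D^{-1}\Omega-I),\qquad w:=\tfrac12\big(|z|+(1-\theta)z+\theta z'\big).$$

The assumption $\Omega\ge D/\alpha$ says exactly that $S\ge O$. The moduli of the three coefficients in $w$ add up to

$$\kappa:=\tfrac12(1+|1-\theta|+\theta)=\max\{1,\beta/\alpha\}.$$

THEOREM 2.2. *Let $A$ have a positive diagonal, and let $\alpha>0$, $\beta\ge0$, $\Omega\ge\frac1\alpha D$. If*

$$|1-\alpha|+\alpha\,\mu(\kappa)<1, \tag{2.3}$$

*then $T$ is a contraction in a weighted maximum norm. Consequently,* (1.1) *has exactly one solution, and $x^{(m)}$ converges to it for every $z^{(0)}\in\mathbb R^n$.*

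*Proof.* Choose $\tau>\mu(\kappa)$ with $\sigma:=|1-\alpha|+\alpha\tau<1$. The vector $v:=\sum_{k\ge0}\tau^{-k}J(\kappa)^ke$ is positive, and $J(\kappa)v=\tau(v-e)\le\tau v$.

Apply $T$ to any two vectors, and let $\Delta$ denote the difference of corresponding quantities. Put $\delta:=\max\{\|\Delta z\|_v,\|\Delta z'\|_v\}$. Since $|\cdot|$ and $(\cdot)_+$ do not increase distances between real numbers, $\Delta|z|$ and $\Delta z_+$ are at most $\delta v$ in modulus, and $|\Delta w|\le\kappa\delta v$. So (2.2) yields

$$(I+S)|\Delta z'|\le\delta\big(Sv+|1-\alpha|v+\alpha J(\kappa)v\big)\le\delta\,(S+\sigma I)v. \tag{2.4}$$

Therefore

$$\|\Delta z'\|_v\le\eta\max\{\|\Delta z\|_v,\|\Delta z'\|_v\},\qquad \eta:=\max_i\frac{s_i+\sigma}{s_i+1}<1.$$

As $\eta<1$, this forces $\|\Delta z'\|_v\le\eta\|\Delta z\|_v$. By Banach's principle, $T$ has exactly one fixed point $z_*$, and $z^{(m)}\to z_*$. Hence $x^{(m)}\to(z_*)_+$, which by section 2.1 is the only solution of (1.1). ∎

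It remains to express (2.3) in terms of $\gamma_\alpha$.

COROLLARY 2.1. *Under the assumptions of Theorem* 2.1 *on $A$, $\alpha$, and $\Omega$, the number $\gamma_\alpha>1$ exists and is unique, and the MAOR method converges for*

$$0\le\beta<\gamma_\alpha\alpha. \tag{2.5}$$

*Since $\frac12(\gamma_\alpha+1)<\gamma_\alpha$, Theorem* 2.1 *follows.*

*Proof.* The entries of $J(t)^n$ are polynomials in $t$ with nonnegative coefficients. They have no constant terms, because $J(0)$ is strictly triangular. So $J(t)^n/t$, and with it $\mu(t)^n/t$, is nondecreasing for $t>0$. Since $\mu(1)=\rho\ge\rho(|B|)/\max_ia_{ii}>0$, the continuous function $\mu$ increases strictly from $\rho$ to $+\infty$ on $[1,+\infty)$.

The assumptions $\rho<1$ and $\alpha<2/(1+\rho)$ say that $\rho<\min\{1,2/\alpha-1\}=c_\alpha$. Thus $\gamma_\alpha>1$ exists and is unique. Condition (2.3), which reads $\mu(\kappa)<c_\alpha$, is then equivalent to $\kappa<\gamma_\alpha$, that is, to (2.5). ∎

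*Remark* 2.1. The case $\rho=0$, excluded in [6], is covered too. There $\mu(\kappa)\le\kappa\rho=0$, so (2.3) holds for all $\alpha\in(0,2)$ and $\beta\ge0$.

*Remark* 2.2. A small change handles every positive diagonal $\Omega$. The function $t\mapsto s_i|t|+(1-\alpha)t_+$ is piecewise linear with slopes $-s_i$ and $s_i+1-\alpha$. Hence $s_i+|1-\alpha|$ in (2.4) may be replaced by $\max\{|s_i|,|s_i+1-\alpha|\}$, whatever the sign of $s_i$. The proof goes through if this maximum plus $\alpha\mu(\kappa)$ is less than $1+s_i$ for $i=1(1)n$. With $\omega:=\min_i\Omega_{ii}/a_{ii}$, the condition is

$$\mu(\kappa)<\min\Big\{1,\ \frac1\alpha,\ \omega,\ \omega+\frac1\alpha-1\Big\}.$$

For an $H_+$-matrix and $\Omega\ge D$, it gives the known range $0\le\beta\le\alpha<1/\rho$. It also holds when $\Omega\ge\frac1{2\alpha}D$, $\rho<\frac12$, and $0\le\beta\le\alpha<\frac3{2(1+\rho)}$, and so it contains [1, Theorem 4.4].

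### 2.3. "Best" MAOR method.

In [6] the methods are ranked by the spectral radius of the error majorizer

$$\widehat L=\widehat M^{-1}\widehat N,\qquad \widehat M=\Omega+\tfrac1\alpha D-\theta|L|,\qquad \widehat N=|\Omega-M|+2|N|.$$

The ranking is established by four applications of comparison theorems for splittings. It can instead be read off from the single matrix

$$
\begin{aligned}
Z_\lambda&:=\tfrac12D^{-1}(\lambda\widehat M-\widehat N)\\
&=\frac{\lambda-|1-\alpha|}{\alpha}I+\frac{\lambda S-|S|}{\alpha}-J\Big(\frac{1+\lambda}2\,\theta+|1-\theta|\Big).
\end{aligned} \tag{2.6}
$$

We use the following standard criterion.

LEMMA 2.1. *For $\lambda>0$, we have $\rho(\widehat L)<\lambda$ iff $Z_\lambda v>0$ for some $v>0$.*

*Proof.* The matrix $\widehat M$ is triangular with positive diagonal and nonpositive off-diagonal entries. So $\widehat M^{-1}$ is nonnegative with positive diagonal, and $\widehat L\ge O$. If $Z_\lambda v>0$, multiplication by $2\widehat M^{-1}D$ gives $\widehat Lv<\lambda v$, whence $\rho(\widehat L)\le\|\widehat L\|_v<\lambda$. Conversely, if $\rho(\widehat L)<\lambda$, then $v=\sum_{k\ge0}\lambda^{-k-1}\widehat L^k\widehat M^{-1}e$ is positive and $(\lambda\widehat M-\widehat N)v=e$. ∎

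Put $R(\Omega,\alpha,\beta):=\min\{1,\rho(\widehat L)\}$. The truncation has no effect under the assumptions of Theorem 2.1. Indeed, there $Z_1=c_\alpha I-J(t)$ with $t=\max\{1,2\theta-1\}<\gamma_\alpha$. So $Z_1v>0$ for $v=\sum_{k\ge0}c_\alpha^{-k}J(t)^ke$, and $\rho(\widehat L)<1$.

THEOREM 2.3. *Let $A$ have a positive diagonal, let $\Omega$ be any positive diagonal matrix, and let $\alpha>0$, $\beta\ge0$. Then $R(\Omega,\alpha,\beta)$ is nonincreasing in $\beta$ on $[0,\alpha]$ and nondecreasing on $[\alpha,+\infty)$. Moreover,*

$$R(\Omega,\alpha,\beta)\ \ge\ R(D/\alpha,\alpha,\beta)\ \ge\ R(D/\alpha,\alpha,\alpha)\ \ge\ R(D,1,1). \tag{2.7}$$

*Proof.* By Lemma 2.1, $R$ does not increase under a change of parameters that decreases no entry of $Z_\lambda$ for any $\lambda\in(0,1]$. Consider the three terms of (2.6) for such a $\lambda$.

The argument of $J$ is nonincreasing for $\theta\in[0,1]$ and increasing for $\theta\ge1$. This proves the monotonicity and the second inequality. The middle term is nonpositive and vanishes for $\Omega=D/\alpha$, which proves the first inequality. Finally, $\lambda(1-\alpha)\le|1-\alpha|$ shows that $(\lambda-|1-\alpha|)/\alpha\le\lambda$, with equality at $\alpha=1$. This proves the third. ∎

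*Note.* This gives the comparisons of [6, Theorems 3.4–3.7] as weak inequalities; we do not treat the strict versions noted there for irreducible $A$. The proofs in [6] take $\Omega=D/\alpha$ for the improved method. Their comparison with $\Omega=D/(2\alpha)$ has to be understood in that sense, since $\widehat L\to I$ for $\Omega=tD$, $t\to+\infty$.

## 3. An example.

Let $0<a<1$, $\alpha=1$, $\Omega=D=I$, and

$$A=\begin{bmatrix}1&a\\-a&1\end{bmatrix},\qquad q=\begin{bmatrix}0\\-1\end{bmatrix}.$$

The solution of (1.1) is $x_*=[0,1]^T$. Here $\mu(t)=a\sqrt t$, so $A$ is an $H_+$-matrix and $\gamma_1=a^{-2}$. Identity (2.2) becomes

$$z_1'=-a(z_2)_+,\qquad z_2'=1+a(z_1)_++\tfrac12a\beta(z_1'-z_1).$$

For $\beta=\gamma_1$ this map interchanges $[0,2]^T$ and $[-2a,0]^T$. Started at either point, $x^{(m)}$ alternates between $[0,2]^T$ and $[0,0]^T$. So the strict inequality in (2.5) cannot be weakened in general.

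For $a=\frac12$, Theorem 2.1 guarantees convergence for $0\le\beta<\frac52$, Corollary 2.1 guarantees it for $0\le\beta<4$, and convergence fails at $\beta=4$.

## 4. Concluding remarks.

We close with three points.

(i) The proof of Theorem 2.1 consists of identity (2.2), estimate (2.4), and the observation on $J(t)^n$. It uses no existence theorem for the LCP, no bound for an inverse matrix, and no Perron–Frobenius theory. Reducible matrices need no separate treatment.

(ii) Wider regions than that of [6] were already obtained in [3], [4], and the optimality of $\Omega=D$ and of the Gauss–Seidel parameters is studied in [3]. We have not compared our argument with the full texts of [3], [4], [13]. We therefore claim no priority for the regions in (2.5) and Remark 2.2, or for the conclusions of Theorem 2.3.

(iii) Condition (2.3) is sufficient, and we have shown its sharpness only for $\alpha=1$, $\Omega=D$. Theorem 2.3, like its counterparts in [6], ranks upper bounds for the rate of convergence and not the actual rates.
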